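\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}

\begin{document}
\title[A telescoping proof for Polyak SGD]{A telescoping proof of the rate for Stochastic Gradient Descent with Polyak's learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For smooth, strongly convex functions, stochastic gradient descent with the Polyak learning rate of Oberman and Prazeres satisfies a non-asymptotic $\bO(1/k)$ bound. Their proof iterates a nonlinear map. We give a shorter proof, in which one use of the arithmetic--geometric mean inequality produces a telescoping sum. The printed theorem needs two corrections, one to the conditioning and one to an exponent in the rate constant, and we show by examples that both are necessary. With one further inequality, the same proof gives a sharp rate constant and determines exactly when the printed constant is valid.
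\end{abstract}
\maketitle

\section{Introduction}

Stochastic Gradient Descent (SGD) \cite{RM51} minimizes a function $f:\R^d\to\R$ by the iteration
\begin{equation}\label{SGD}\tag{SGD}
x_{k+1}=x_k-h_k\nabla_{mb}f(x_k),
\end{equation}
in which $\nabla_{mb}f$ is an unbiased estimate of the gradient. If $f$ is $\mu$-strongly convex, the usual schedules for the learning rate $h_k$ depend on $\mu$. Polyak's learning rate \cite[Chapter 5.3]{Pol87} depends instead on the minimum value $f^*$. Oberman and Prazeres \cite{OP19} introduced the stochastic version
\begin{equation}\label{SPLR}\tag{SPLR}
h_k=\frac{2\,(f(x_k)-f^*)}{\E{|\nabla_{mb}f(x_k)|^2\mid x_k}}.
\end{equation}
Their main result concerns $q_k=\frac12|x_k-x^*|^2$, where $x^*$ is the minimizer. For $L$-smooth $f$ and noise of variance $\sigma^2$, its correct form is
\begin{equation}\label{rate}
\E{q_k}\le\frac1{\alpha k+q_0^{-1}},
\qquad
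\alpha=\frac{2\mu^2}{\sigma^2+2\mu(L-\mu)q_0}.
\end{equation}
The purpose of this note is to give a simple proof of \eqref{rate}.

The statement printed as \cite[Theorem 3.5]{OP19} differs from \eqref{rate} in two places, and it is false if read literally. First, its left side is $\E{q_k\mid x_{k-1}}$. In general this random variable obeys no deterministic bound tending to zero (Example~\ref{ex:cond}). The total expectation, which is used in the introduction of \cite{OP19}, is the right quantity. Second, the printed constant is
\begin{equation}\label{alphaP}
\alpha_P=\frac{2\mu^2}{\sigma^2+2\mu^2(L-\mu)q_0}.
\end{equation}
The extra factor of $\mu$ appears to be a misprint, since the constant $c$ which their proof obtains from \cite[Lemma 3.7]{OP19} equals $\alpha$. Nothing valid is lost by these corrections. We recover the conditional bound wherever their induction step gives it (Remark~\ref{rem:cond}), and we prove the rate with $\alpha_P$ for every pair $(\mu,L)$ for which it is true (Theorem~\ref{thm:sharp}).

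The proof in \cite{OP19} bounds $\E{q_{k+1}\mid x_k}$ by $T(q_k)$, for a rational function $T$. A separate lemma compares $T(1/(ck+b))$ with $1/(c(k+1)+b)$, and an induction using the monotonicity of $T$ follows. To close that induction one must also check that $T$ is concave and apply Jensen's inequality. A nonlinear recursion is also solved by induction in the deterministic analysis of Hazan and Kakade \cite{HK19}. Other stochastic Polyak rules use sampled function values \cite{LVLL21,GGL25}. In particular, \cite{GGL25} obtains an $\bO(1/k)$ rate for smooth, strongly convex problems after $\bO(L/\mu)$ steps. These are different algorithms, and the results do not give \eqref{rate}.

We keep the opening of the argument in \cite{OP19}, namely the expansion of the squared distance and the estimate of $h_k$ by standard convexity inequalities. Everything after that is replaced by the arithmetic--geometric mean inequality, which gives
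\[
n^2\,\E{q_{k+1}}\le(n-1)^2\,\E{q_k}+1/\alpha\qquad\text{for every real } n.
\]
When $n$ increases by one at each step, this telescopes to \eqref{rate}. The map $T$, its monotonicity and concavity, the comparison lemma and Jensen's inequality are no longer needed. Telescoping with quadratic weights is a known device for scheduled SGD; see Karimi, Nutini and Schmidt \cite[Theorem 4]{KNS16}, and also \cite{LJSB12}. There the schedule is designed to fit the weights. Our observation is that the random learning rate \eqref{SPLR} fits every weight $n$ at once, with no loss in the constant.

\subsubsection*{Contents}
After fixing notation, we prove \eqref{rate} in Section~\ref{sec:sgd}. That proof uses nothing from the later sections. Section~\ref{sec:constants} sharpens the constant and compares it with $\alpha_P$. Section~\ref{sec:examples} contains three examples which can be checked by hand.

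\subsection{Notation and Convexity Inequalities}

\begin{definition}
Let $0<\mu\le L$. A differentiable function $f:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth if
\begin{equation}\label{class}
\frac\mu2|y-z|^2\le f(y)-f(z)-\nabla f(z)\cdot(y-z)\le\frac L2|y-z|^2,\qquad y,z\in\R^d.
\end{equation}
\end{definition}

For convex functions, the upper bound is equivalent to the other usual definitions of $L$-smoothness \cite[Theorem 2.1.5]{Nes04}. At a point $x$, put
\[
g=\nabla f(x),\qquad q=\tfrac12|x-x^*|^2,\qquad \Delta=f(x)-f^*,\qquad D=g\cdot(x-x^*)-\Delta.
\]
A subscript $k$ denotes the value at $x_k$. These quantities satisfy
\begin{equation}\label{basic}
\mu q\le\Delta\le Lq,\qquad \mu q\le D\le Lq,\qquad |g|^2\le2L\Delta.
\end{equation}

\begin{proof}
For the bounds on $\Delta$ and $D$, take $(y,z)=(x,x^*)$ and $(y,z)=(x^*,x)$ in \eqref{class}. For the last bound, \eqref{class} gives $f^*\le f(x-g/L)\le f(x)-|g|^2/(2L)$.
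\end{proof}

\section{Convergence of SGD with Polyak's Learning Rate}\label{sec:sgd}

Fix a starting point $x_0\ne x^*$. We write $\nabla_{mb}f(x_k)=g_k+e_k$ and assume
\begin{equation}\label{noise}
\E{e_k\mid x_k}=0,\qquad \E{|e_k|^2\mid x_k}\le\sigma^2.
\end{equation}
The case of equality is the setting of \cite{OP19}. By \eqref{noise}, the denominator in \eqref{SPLR} lies between $|g_k|^2$ and $|g_k|^2+\sigma^2$. If $x_k=x^*$ we set $h_k=0$.

\subsection{Basic identity}
The expected progress in one step can be computed exactly.

\begin{lemma}\label{lem:step}
Assume \eqref{noise}, and let $x_k,h_k$ be generated by \eqref{SGD} and \eqref{SPLR}. Then
\[
\E{q_{k+1}\mid x_k}=q_k-h_kD_k.
\]
\end{lemma}

\begin{proof}
Since $h_k$ is a function of $x_k$, expanding the square gives
\begin{align*}
\E{q_{k+1}\mid x_k}
&=q_k-h_k\,g_k\cdot(x_k-x^*)+\tfrac12h_k^2\,\E{|\nabla_{mb}f(x_k)|^2\mid x_k}&&\text{by \eqref{noise}}\\
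&=q_k-h_k\,g_k\cdot(x_k-x^*)+h_k\Delta_k&&\text{by \eqref{SPLR}.}\qedhere
\end{align*}
\end{proof}

\subsection{The Rate for Polyak SGD}

\begin{theorem}\label{thm:main}
Let $f$ be $\mu$-strongly convex and $L$-smooth, assume \eqref{noise}, and let $x_k,h_k$ be generated by \eqref{SGD} and \eqref{SPLR}. Then, for all $k\ge0$,
\[
\E{q_k}\le\frac1{\alpha k+q_0^{-1}},
\qquad\text{where}\quad
\alpha=\frac{2\mu^2}{\sigma^2+2\mu(L-\mu)q_0}.
\]
(If $\sigma=0$ and $L=\mu$, the bound is read as $q_0$ for $k=0$ and as $0$ for $k\ge1$.)
\end{theorem}

\begin{proof}
Put $a_k=\E{q_k}$, $\kappa=L/\mu$, $s=\sigma^2/(2\mu^2)$ and $C=s+(\kappa-1)q_0=1/\alpha$. By Lemma~\ref{lem:step} and $h_kD_k\ge0$, we have $a_k\le q_0$ and $\E{h_kD_k}=a_k-a_{k+1}$.

If $x_k\neq x^*$, then \eqref{SPLR} and \eqref{basic} give
\begin{equation}\label{ratio}
\frac{q_k^2}{h_kD_k}\le\frac{q_k^2\,(|g_k|^2+\sigma^2)}{2\Delta_kD_k}\le\kappa q_k+s.
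\end{equation}
Hence, by the arithmetic--geometric mean inequality, for every real $n$,
\begin{equation}\label{amgm}
2nq_k\le n^2h_kD_k+\kappa q_k+s,
\end{equation}
and this is trivially true if $x_k=x^*$. Take expectations, use $\kappa a_k+s\le a_k+C$, and rearrange:
\[
n^2a_{k+1}\le(n-1)^2a_k+C.
\]
Choose $n=k+1+\gamma$, where $\gamma=C/q_0$, and sum over the first $k\ge1$ steps:
\[
(k+\gamma)^2a_k\le\gamma^2q_0+kC=C(k+\gamma).
\]
Thus $a_k\le C/(k+\gamma)=1/(\alpha k+q_0^{-1})$. For $k=0$ the claim is an equality.
\end{proof}

\begin{remark}
The mean inequality is an equality when $h_k=q_k/(nD_k)$. For $D_k=\mu q_k$ this reads $h_k=1/(\mu(k+1+\gamma))$. So the familiar schedule is present in the proof, although the algorithm never uses it.
\end{remark}

\begin{remark}\label{rem:cond}
Let $C>0$. Before expectations are taken, Lemma~\ref{lem:step} and \eqref{amgm} give
\[
n^2\,\E{q_{k+1}\mid x_k}\le(n-1)^2q_k+(\kappa-1)q_k+s.
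\]
If $n=k+1+\gamma$ and $q_k\le C/(k+\gamma)$, then $q_k\le q_0$ and the right side is at most $Cn$. Therefore
\[
\E{q_{k+1}\mid x_k}\le\frac1{\alpha(k+1)+q_0^{-1}}
\qquad\text{on the event}\quad
q_k\le\frac1{\alpha k+q_0^{-1}}.
\]
This is the conditional statement which the induction step in \cite{OP19} establishes.
\end{remark}

\section{Comparison of the Rate Constants}\label{sec:constants}

If $\mu\ge1$ then $\alpha\ge\alpha_P$, so Theorem~\ref{thm:main} already gives the rate with the printed constant \eqref{alphaP}. The following refinement settles the remaining values of $\mu$.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true with $\alpha$ replaced by $\alpha_*$, where
\[
\frac1{\alpha_*}=\frac{\sigma^2}{2\mu^2}+\frac{(L-\mu)^2}{4\mu L}\,q_0.
\]
Neither the coefficient of $\sigma^2$ nor that of $q_0$ can be decreased. For given $\mu$ and $L$, the theorem remains true with $\alpha_P$, for all $d$, $f$, $x_0$ and noise, if and only if $L-\mu\le4\mu L$.
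\end{theorem}

One additional inequality is needed. By Lemma~\ref{lem:step} with $\sigma=0$, it says that a full gradient Polyak step multiplies $q$ by at most $(L-\mu)^2/(L+\mu)^2$. This fact is due to Barr\'e, Taylor and d'Aspremont \cite[Proposition 1]{BTA20}. We include a direct proof. Like theirs, it rests on two instances of the interpolation inequality of \cite{THG17}, which appear below as \eqref{interp}.

\begin{lemma}\label{lem:sharp}
If $f$ is $\mu$-strongly convex and $L$-smooth, then at every point
\[
q\,|g|^2\le2\kappa_*\Delta D,\qquad\text{where}\quad\kappa_*=\frac{(L+\mu)^2}{4\mu L}.
\]
\end{lemma}

\begin{proof}
For $L=\mu$ this follows from \eqref{basic}, so let $L>\mu$. Translate so that $x^*=0$ and $f^*=0$, and put $m=\min(\Delta,D)$, $M=\max(\Delta,D)$. By \eqref{class}, for every $w\in\R^d$,
\begin{gather*}
\Delta+g\cdot(w-x)+\tfrac\mu2|w-x|^2\le f(w)\le\tfrac L2|w|^2,\\
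\tfrac\mu2|x-w|^2\le f(x-w)\le\Delta-g\cdot w+\tfrac L2|w|^2.
\end{gather*}
These lines bound $(g-\mu x)\cdot w-\frac{L-\mu}2|w|^2$ above by $D-\mu q$ and by $\Delta-\mu q$, respectively. The choice $w=(g-\mu x)/(L-\mu)$ gives
\begin{equation}\label{interp}
|g-\mu x|^2\le2(L-\mu)(m-\mu q).
\end{equation}
Since $g\cdot x=m+M$, this is the second inequality in the chain
\[
\sqrt{2\mu Lq}\,|g|\le\tfrac12|g|^2+\mu Lq\le Lm+\mu M\le(L+\mu)\sqrt{mM}.
\]
The first is the mean inequality. In the third, the two sides differ by
$(\sqrt M-\sqrt m)(L\sqrt m-\mu\sqrt M)$, which is nonnegative because $\mu q\le m\le M\le Lq$. Squaring the ends of the chain proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:sharp}, \eqref{ratio} holds with $\kappa_*$ in place of $\kappa$. Since $\kappa_*\ge1$, the rest of the proof of Theorem~\ref{thm:main} applies unchanged, with $C=s+(\kappa_*-1)q_0=1/\alpha_*$. Examples~\ref{ex:det} and~\ref{ex:noise} below show that neither coefficient can be decreased. Finally, $1/\alpha_P=s+(L-\mu)q_0$. So $\alpha_P$ is valid exactly when $L-\mu\ge(L-\mu)^2/(4\mu L)$, which is the stated condition.
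\end{proof}

\section{Quadratic Examples}\label{sec:examples}

The first two examples attain the bound in Theorem~\ref{thm:sharp}. The third concerns the conditioning.

\begin{example}[No noise]\label{ex:det}
We use the classical zigzag of gradient descent on a quadratic; see \cite{HGJ25} for worst cases of deterministic Polyak steps. Let $L>\mu$, $\sigma=0$, $f(u,v)=(\mu u^2+Lv^2)/2$ and $x_0=(\sqrt L,\sqrt\mu)$. Then
\[
h_0=\frac2{L+\mu},\qquad q_1=\Big(\frac{L-\mu}{L+\mu}\Big)^2q_0=\frac1{\alpha_*+q_0^{-1}}.
\]
So the coefficient of $q_0$ cannot be decreased. For instance, $\mu=0.1$ and $L=0.3$ give $q_1=q_0/4$, whereas the constant $\alpha_P$ would require $q_1\le q_0/6$.
\end{example}

\begin{example}[Orthogonal noise]\label{ex:noise}
Let $f(x)=\mu|x|^2/2$ on $\R^2$, which is $L$-smooth for every $L\ge\mu$. Let $e_k$ be one of the two vectors of length $\sigma>0$ orthogonal to $x_k$, chosen by a fair coin. Then $q_{k+1}$ does not depend on the coin, and Lemma~\ref{lem:step} gives $q_{k+1}=q_k-q_k^2/(q_k+s)$, that is, $1/q_{k+1}=1/q_k+1/s$. Hence
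\[
q_k=\frac1{k/s+q_0^{-1}}\qquad\text{for all }k\ge0.
\]
Letting $q_0\to0$ shows that the coefficient of $\sigma^2$ cannot be decreased. When $L=\mu$, Theorem~\ref{thm:main} is an equality at every step.
\end{example}

\begin{example}[Failure of the conditional bound]\label{ex:cond}
Let $f(x)=x^2/2$ on $\R$, let $x_0=1$, and let the $e_k$ be independent fair signs. Then $\mu=L=\sigma=1$ and $\alpha=\alpha_P=2$. At $x=1$ the learning rate is $1/2$, and the next iterate is $0$ or $1$ with equal probability. So for every $k\ge2$ the event $x_{k-1}=1$ has positive probability, and on this event
\[
\E{q_k\mid x_{k-1}}=\frac14>\frac1{2k+2}=\frac1{\alpha_Pk+q_0^{-1}}.
\]
\end{example}

\end{document}
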